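\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\args}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\at}{\mathrm{at}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\title{A Dichotomy for Epistemic Probabilistic Argumentation\\
with Strictly Satisfiable Linear Postulates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
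\maketitle

\begin{abstract}
Potyka showed that satisfiability and entailment in epistemic probabilistic
argumentation take polynomial time when all constraints are linear and atomic,
because probability functions can then be replaced with labellings. We determine
how far this theorem extends when an arbitrary finite set of non-atomic linear
postulates with fixed coefficients is added, on inputs whose postulate instances
can be satisfied strictly. Either labellings still give exact answers and both
problems remain polynomial, or satisfiability is NP-hard and entailment is NP-hard
to approximate within an additive constant. For postulates written with strict
inequalities, this classifies entailment with no additional assumption on the
input. The hardness proof uses the Unique Games Theorem from a 2026 preprint. For
sets of postulates that include deductive support, we prove a second, decidable
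dichotomy. It allows disjunctions and needs neither strict satisfiability nor
unique games.
\end{abstract}

\section{Introduction}

In abstract argumentation \cite{Dung}, a debate is represented by a graph whose
edges say how arguments bear on one another. The epistemic approach to
probabilistic argumentation \cite{Thimm,Hunter,HT} describes an agent's view of
the debate by a probability function over sets of accepted arguments. Edges get
their meaning from postulates. A postulate is a fixed condition that is imposed
wherever a certain pattern occurs in the graph. Coherence, for instance, requires
$P(A)+P(B)\le 1$ for every attack of $A$ on $B$.

Potyka \cite{Potyka} proved that the associated satisfiability and entailment
problems can be solved in polynomial time for \emph{linear atomic} constraints,
which mention only the probabilities of single arguments. His algorithm is a linear
program over \emph{probability labellings}, with one variable per argument. He also
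showed that admitting all linear constraints over conjunctions, or over
disjunctions, of two literals makes satisfiability NP-complete. This leaves open
which individual postulates can be added. Natural candidates appear in the same
paper: one would like $P(B\mid A)\le 1/2$ if $A$ attacks $B$, and
$P(B\mid A)\ge 1/2$ if $A$ supports $B$. The second condition bounds the
expectation of a submodular function from above, and such conditions are known to
be tractable \cite{Lovasz,NPR}. We will see that there are tractable postulates of
quite a different kind as well.

Our main result (Theorem~\ref{thm:dichotomy}) treats all finite sets $\Gamma$ of
linear postulates, of any arity and with any rational coefficients. An input
consists of instances of these postulates and arbitrary linear atomic constraints.
We assume that the postulate instances are \emph{regular}, meaning that some
probability function satisfies them strictly. Then one of two things happens.
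Either each postulate can be replaced with its atomic consequences without changing
any answer, so that the labelling program still works, or both problems are
NP-hard. Thus, unless $\mathrm{P}=\mathrm{NP}$, labellings solve every such
extension that can be solved in polynomial time at all. Potyka's theorem is the
case $\Gamma=\emptyset$. Regularity is automatic for many sets of postulates. It is
also automatic in the entailment problem for postulates with strict inequalities.

Sections~\ref{sec:background} and~\ref{sec:postulates} introduce the setting.
Section~\ref{sec:algorithms} gives the algorithmic half of the dichotomy, which is
a short reduction to Potyka's theorem, and shows that it reaches beyond submodular
constraints. The main work is the converse in Section~\ref{sec:hardness}. It is a
reduction from unique games, whose hardness was conjectured by Khot \cite{Khot} and
proved in a recent preprint \cite{UGT}. In Section~\ref{sec:complex}, we consider
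sets of postulates that include deductive support. For these we obtain an explicit
criterion by an elementary argument, without regularity and even when postulates
contain disjunctions.

\section{Background}\label{sec:background}

Let $\args$ be a finite set of arguments. A \emph{world} is a map
$\varphi:\args\to\{0,1\}$, where $1$ means accepted. A \emph{probability function}
$P$ is a distribution over worlds, and $P(F)$ is the probability that the
propositional formula $F$ over $\args$ holds. A \emph{labelling} is a map
$L:\args\to[0,1]$. The labelling of $P$ is $A\mapsto P(A)$.

A \emph{linear constraint} has the form $\sum_i c_i\,\pi(F_i)\le c_0$ with rational
coefficients. A probability function $P$ satisfies it, or is a \emph{model} of it,
if $\sum_i c_iP(F_i)\le c_0$. Equivalently, $\E_P f\le 0$ for
$f=\sum_i c_i 1_{F_i}-c_0$. The constraint is \emph{atomic} if every $F_i$ is an
argument. In that case satisfaction depends only on the labelling. Equations
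abbreviate pairs of inequalities.

\begin{theorem}[Potyka \cite{Potyka}]\label{thm:potyka}
Given a finite set $\C$ of linear atomic constraints, one can decide in polynomial
time whether it has a model. If it does, one can compute in polynomial time the
least and greatest probability of a given argument over all models.
\end{theorem}

For arbitrary Boolean combinations of linear constraints, satisfiability is in NP
\cite{FHM}. This covers all satisfiability problems below.

\section{Linear Postulates}\label{sec:postulates}

\begin{definition}[Postulate, Theory]
A \emph{linear postulate} $\gamma$ is a finite conjunction of linear constraints
over placeholders $X_1,\dots,X_k$. An \emph{instance} $\gamma(A_1,\dots,A_k)$
substitutes distinct arguments for the placeholders. These arguments form its
\emph{scope}. For a finite set $\Gamma$ of postulates, a \emph{$\Gamma$-theory} is
a finite set of instances of members of $\Gamma$. It is \emph{regular} if some
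probability function satisfies all of its inequalities strictly.
\end{definition}

Repeated arguments, as in self-attacks, can be handled by adding to $\Gamma$ the
finitely many postulates obtained by identifying placeholders. The argumentation
graph only serves to say where postulates are instantiated, so we work with
theories directly.

\begin{example}
We will use the following postulates for an edge from $A$ to $B$. Here
$\beta\in(0,1)$ is a fixed rational number.
\begin{description}
\item[CATT$_\beta$:] $\pi(A\wedge B)\le\beta\,\pi(A)$. Given its attacker, an
argument has probability at most $\beta$.
\item[CSUP$_\beta$:] $\pi(A\wedge B)\ge\beta\,\pi(A)$. Given its supporter, an
argument has probability at least $\beta$.
\item[DED:] $\pi(A\wedge\neg B)\le 0$. Support is deductive: whoever accepts $A$
accepts $B$.
\item[DOM:] $1+\pi(A\wedge B)\le 4(\pi(A)-\pi(B))$. The attacker dominates its
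target by a margin that grows with the probability of accepting both.
\end{description}
\end{example}

Every fixed $\Gamma$ gives rise to two computational problems.
\begin{description}
\item[PArgSAT$(\Gamma)$:] Given a $\Gamma$-theory $\T$ and a finite set $\C$ of
linear atomic constraints, decide whether $\T\cup\C$ has a model.
\item[PArgENT$(\Gamma)$:] Given such a set $\T\cup\C$ that has a model, and an
argument $A$, compute the infimum and supremum of $P(A)$ over all models.
\end{description}
When we restrict these problems to \emph{regular theories}, we assume that $\T$ is
regular. Nothing further is assumed about $\C$. Its coefficients are part of the
input and it may contain equations.

\section{Polynomial-time Algorithms for Exact Postulates}\label{sec:algorithms}

The models of a linear postulate $\gamma$ over its $k$ placeholders form a rational
polytope. Their labellings form a rational polytope in $[0,1]^k$, which we call the
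\emph{projection} of $\gamma$. It is described by finitely many linear atomic
constraints. Let $\T^{\at}$ be obtained from a theory $\T$ by replacing each
instance with these constraints on its scope. The labelling of every model of $\T$
satisfies $\T^{\at}$. The converse may fail, because distributions on overlapping
scopes need not fit together.

\begin{definition}[Exactness]
A theory $\T$ is \emph{exact} if every labelling that satisfies $\T^{\at}$ is the
labelling of a model of $\T$. A set $\Gamma$ is \emph{exact} if every regular
$\Gamma$-theory is exact.
\end{definition}

\begin{proposition}\label{prop:algorithm}
For every fixed $\Gamma$, PArgSAT$(\Gamma)$ and PArgENT$(\Gamma)$ can be solved in
polynomial time on exact theories.
\end{proposition}
\begin{proof}
The set $\T^{\at}$ has size linear in $\T$. If $\T$ is exact, the models of
$\T\cup\C$ and those of $\T^{\at}\cup\C$ have the same labellings. Apply
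Theorem~\ref{thm:potyka} to the latter set.
\end{proof}

To prove exactness, we need a way to turn labellings into models. In \cite{Potyka},
the arguments are made independent. Another familiar choice is the \emph{chain
function} of $L$: draw $\xi$ uniformly from $[0,1)$ and accept the arguments $A$
with $L(A)>\xi$. Call a postulate \emph{chain-closed} if the chain function of every
labelling in its projection is a model of it.

\begin{lemma}\label{lem:chain}
Every theory consisting of instances of chain-closed postulates is exact.
\end{lemma}
\begin{proof}
If $L$ satisfies $\T^{\at}$, its chain function is a model of $\T$, because the
marginal on each scope is the chain function of the restriction of $L$.
\end{proof}

If $f$ is submodular, the chain function minimizes $\E f$ among all probability
functions with a given labelling \cite{Lovasz}, so $\E f\le0$ is chain-closed. This
applies to CSUP$_\beta$ and DED. It does not apply to DOM. The labelling
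$(1/2,1/4)$ lies in the projection of DOM, but its only model makes $A$ and $B$
exclusive. Replacing arguments with their negations does not help either. An
instance of DOM becomes submodular only if exactly one of its two arguments is
negated, and this cannot be arranged for the regular theory
$\{\mathrm{DOM}(A,B),\mathrm{DOM}(B,C),\mathrm{DOM}(A,C)\}$. Nevertheless, DOM is
tractable.

\begin{proposition}\label{prop:dom}
Every $\{\mathrm{DOM}\}$-theory is exact.
\end{proposition}
\begin{proof}
Let $L$ satisfy $\T^{\at}$. On the circle $\mathbb{R}/\mathbb{Z}$, assign to each
argument $A$ the arc of length $L(A)$ centred at $2L(A)$. Draw a uniform point and
accept the arguments whose arcs contain it. The resulting probability function has
labelling $L$.

Consider an instance $\mathrm{DOM}(A,B)$. Put $x=L(A)-L(B)-1/4$ and
$m=(L(A)+L(B)-1)/2$. We must show that the two arcs overlap in length at most $4x$.
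Every probability function with labelling $L$ has $P(A\wedge B)\ge\max\{0,2m\}$, so
the projection gives $4x\ge\max\{0,2m\}$. If $x\ge1/4$, there is nothing to prove.
Otherwise the centres are at distance $1/2-2x$ in one direction and $1/2+2x$ in the
other. The overlap is therefore at most
\[
\max\{0,m+2x\}+\max\{0,m-2x\}=\max\{0,\,m+2x,\,2m\}\le 4x. \qedhere
\]
\end{proof}

\begin{example}\label{ex:catt}
Every $\{\mathrm{CATT}_\beta\}$-theory is regular: accept each argument
independently with probability $\beta/2$. However, $\{\mathrm{CATT}_\beta\}$ is not
exact. Let $n$ arguments all attack each other and label each with
$p=1/(2-\beta)$. This labelling satisfies the projections because $2p-1=\beta p$. In
a model with this labelling, the number of accepted arguments would have mean $np$
and second moment at most $np+n(n-1)\beta p$. Hence $np\le 1+(n-1)\beta$. Since
$p>\beta$, this fails for large $n$.
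\end{example}

\section{Intractability of Inexact Postulates}\label{sec:hardness}

We now show that a single regular theory that is not exact makes reasoning
intractable. We first extract from this theory a family of locally consistent
distributions whose correlations cannot be reduced without loss. We then encode a
unique game in such a way that these correlations can be kept only by using a good
solution of the game.

\subsection{Local Models}

Fix a regular $\Gamma$-theory $\T_0$ that is not exact, and let $V$ be its set of
arguments. Every instance $e\in\T_0$ has a scope $S_e$ of size at most $k$, where
$k\ge1$. It consists of inequalities $\E f\le0$ for $f$ in a finite set $F_e$ of
functions on $\{0,1\}^{S_e}$. We scale these so that $|f|\le1$. By regularity, there
are a rational probability function $P_0$ and a number $s\in(0,1]$ with
$\E_{P_0}f\le -s$ for all $e$ and $f\in F_e$.

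The labellings of models of $\T_0$ form a non-empty rational polytope. It is
properly contained in the rational polytope defined by $\T_0^{\at}$. So there are a
rational labelling $y^*$ satisfying $\T_0^{\at}$ and a rational affine function
$\ell(y)=c_0+\sum_{v\in V}c_vy_v$ such that $\ell(y^*)>0$, while $\ell\le0$ on the
labellings of models. We scale $\ell$ so that $|c_0|+\sum_v|c_v|\le1$. On $[0,1]^V$
we then have $|\ell|\le1$ and $|\ell(y)-\ell(y')|\le\max_v|y_v-y'_v|$.

\begin{definition}[Local Model]
A \emph{local model} $\nu$ consists of a labelling $y\in[0,1]^V$ and, for each
$e\in\T_0$, a distribution $\mu_e$ on $\{0,1\}^{S_e}$ under which each $v\in S_e$
has mean $y_v$. We put
\[
\viol(\nu)=\max\Big\{0,\ \max_{e,\,f\in F_e}\E_{\mu_e}f\Big\},\qquad
\score(\nu)=\ell(y)-\viol(\nu)/s .
\]
For $r\in[0,1]$, we call $\nu$ \emph{$r$-bounded} if all its entries are rational
and, for all $e$, all $v\in S_e$ and $X\sim\mu_e$,
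\[
\Var\E[X_v\mid X_{S_e\setminus\{v\}}]\le r\Var X_v .
\]
\end{definition}

Note that a local model may violate the inequalities. A \emph{mixture} is a finite
convex combination. Every probability function over $V$ induces a local model by
marginalization. This is a mixture of local models induced by single worlds, and
those are $0$-bounded. Let $\nu_0$ be induced by $P_0$.

\begin{lemma}\label{lem:score}
Let $\nu$ be a local model.
\begin{enumerate}
\item If $\score(\nu)>h$, then some mixture of $\nu$ and $\nu_0$ satisfies all
inequalities strictly and has a labelling $y$ with $\ell(y)>h$.
\item If $\nu$ is induced by a probability function, then $\score(\nu)\le0$.
\item If the labellings of $\nu$ and $\nu'$ differ by at most $\alpha$ in each
coordinate, and all $\mu_e,\mu'_e$ have total variation distance at most $\alpha$,
then the scores differ by at most $3\alpha/s$.
\end{enumerate}
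\end{lemma}
\begin{proof}
1. Let $a=\viol(\nu)$ and give $\nu_0$ a weight $\lambda$ slightly above $a/(a+s)$.
Every $f$ then has expectation at most $(1-\lambda)a-\lambda s<0$. The value of
$\ell$ drops by at most $\lambda$, and $a/(a+s)\le a/s$.

2. Otherwise, item 1 with $h=0$ gives a model of $\T_0$ with $\ell>0$.

3. The values of $\ell$ differ by at most $\alpha$, the violations differ by at most
$2\alpha$, and $s\le1$.
\end{proof}

For $r\in(0,1)$, we write $r'=r(31+r)/32$. Note that $r'<r$.

\begin{lemma}\label{lem:gap}
There are $r\in(0,1)$, rational numbers $h$, $\Delta>0$ and $\kappa\in(0,s]$, and a
list $\nu^1,\dots,\nu^{N_0}$ of $r$-bounded local models such that:
\begin{enumerate}
\item The average $(\bar y,(\bar\mu_e))$ of the list satisfies
$\ell(\bar y)=h+\Delta$ and $\E_{\bar\mu_e}f\le-2\kappa$ for all $e$ and $f\in F_e$.
\item Every mixture of $r'$-bounded local models has score at most $h$.
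\end{enumerate}
\end{lemma}
\begin{proof}
Let $H(r)$ be the supremum of the scores of mixtures of $r$-bounded local models.

We first show that $H(r_0)>0$ for some $r_0\in(0,1)$. For each $e$, choose a
rational model of $e$ on $S_e$ with the labels $y^*$. Mix it, with a small rational
weight $\eta>0$, with the product distribution that has the same labels. The
resulting local model has score at least $\ell(y^*)-\eta/s>0$. Because of the product
part, no non-constant coordinate is determined by the other coordinates of its scope.
So the finitely many variance ratios are all below $1$.

Next we show that $H(r)\le 3k\sqrt r/(2s)$. Let $X\sim\mu_e$ in an $r$-bounded local
model. Replacing $X_v$ with an independent copy changes the distribution in total
variation by
\[
\E\big|\E[X_v\mid X_{S_e\setminus\{v\}}]-y_v\big|\le\sqrt{r\Var X_v}\le\sqrt r/2 .
\]
The same bound holds for every marginal of $\mu_e$ that includes $v$. Splitting off
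one coordinate at a time shows that $\mu_e$ is within $k\sqrt r/2$ of the product
distribution with the same labels. Hence every mixture of $r$-bounded local models
is within $k\sqrt r/2$ of the local model induced by a mixture of product
distributions over $V$. The bound follows from items 2 and 3 of
Lemma~\ref{lem:score}.

The sequence $r_{j+1}=r_j'$ tends to $0$. By the two bounds, some $r=r_j$ satisfies
$H(r')<H(r)$. Choose a rational $h$ strictly between these values, so that item 2
holds. By item 1 of Lemma~\ref{lem:score}, some mixture of $r$-bounded local models
has $\ell>h$ and satisfies all inequalities strictly. These are open conditions, so
the weights can be taken rational. Repeating components turns the mixture into an
average, which gives item 1 for suitable $\Delta$ and $\kappa$.
\end{proof}

\subsection{Loss of Correlation}

A bit computed from many independent samples loses correlation unless it is
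noticeably correlated with one of the samples. The next lemma makes this precise.
Its method, tensorization \cite{Witsenhausen} combined with the Berry--Esseen
theorem, is that of the correlation decay argument of Brown-Cohen and Raghavendra
\cite{BCR}. We use the Berry--Esseen theorem in the following form (see
\cite{Shevtsova}): if $G=\sum_cG_c$ is a sum of independent centred variables with
$\Var G=1$, then its distribution function differs from the standard normal one by
at most $\sum_c\E|G_c|^3$.

For a random bit $X$, its \emph{standardization} is $(X-\E X)/\sqrt{\Var X}$, or $0$
if $X$ is constant.

\begin{lemma}\label{lem:decay}
Let $r\in(0,1)$, $\theta>0$ and $M\ge1$. Let $(X_c,Z_c)_{c\in I}$ be finitely many
independent pairs of finitely valued random variables, where $X_c$ is a bit with
$\Var\E[X_c\mid Z_c]\le r\Var X_c$ whose standardization $\chi_c$ satisfies
$\E|\chi_c|^3\le M$. Let a bit $Y$ be computed from $X=(X_c)$ and let $Y'$ be
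computed from $Z=(Z_c)$, each using its own independent additional randomness. If
\[
\Var Y\ge\theta/2\qquad\text{and}\qquad
|\E[Y\chi_c]|<\tau:=\frac{\sqrt\theta}{80M}\quad\text{for all }c,
\]
then $\Var\E[Y\mid Y']\le r'\Var Y$.
\end{lemma}
\begin{proof}
Expand $g=\E[Y\mid X]$ in the orthonormal basis $\chi_J=\prod_{c\in J}\chi_c$, where
$J$ ranges over sets of indices with non-constant $X_c$. Denote the coefficients by
$g_J$. Then $g_{\{c\}}=\E[Y\chi_c]$ and $\sum_{J\ne\emptyset}g_J^2=\Var g\le\Var Y$.
Put $\Lambda=\sum_c g_{\{c\}}^2$.

The variables $\psi_c=\E[\chi_c\mid Z_c]$ are independent and centred, with
$\E\psi_c^2\le r$. Moreover, $\E[\chi_J\mid Z]=\prod_{c\in J}\psi_c$, and these
products are orthogonal. Therefore
\[
\Var\E[Y\mid Y']\le\Var\E[g\mid Z]\le\sum_{J\ne\emptyset}r^{|J|}g_J^2
\le r\Lambda+r^2(\Var Y-\Lambda).
\]
It suffices to show $\Lambda\le\frac{31}{32}\Var Y$.

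Suppose this fails. Then $\Lambda>\theta/4$. The sum
$G=\sum_c g_{\{c\}}\chi_c/\sqrt\Lambda$ has variance $1$, and its coefficients have
absolute value below $2\tau/\sqrt\theta=1/(40M)$. The Berry--Esseen error is thus at
most $1/40$. So $G$ lies in any given interval of length $1/2$ with probability at
most $1/(2\sqrt{2\pi})+2/40<1/4$. Since $\E[G\mid Y]$ takes at most two values, $G$
differs from it by more than $1/4$ with probability at least $1/2$. Hence
$\Var\E[G\mid Y]=1-\E(G-\E[G\mid Y])^2\le31/32$. By Cauchy--Schwarz,
\[
\Lambda=\Cov(Y,G)^2=\Cov(Y,\E[G\mid Y])^2\le\tfrac{31}{32}\Var Y,
\]
a contradiction.
\end{proof}

\subsection{Unique Games of Bounded Degree}

A \emph{unique game} with $q$ colours is a bipartite multigraph $(U,W,E)$ without
isolated vertices, with a permutation $\sigma_b$ of $[q]=\{1,\dots,q\}$ for every
edge $b$. A colouring satisfies $b=(u,w)$ if $\sigma_b(\col(w))=\col(u)$. The
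\emph{value} of the game is the largest fraction of edges satisfied by a colouring.

\begin{theorem}[Unique Games Theorem \cite{UGT}]\label{thm:ugt}
For all $\varepsilon,\delta\in(0,1/2)$ there is a $q$ such that it is NP-hard to
distinguish unique games with $q$ colours and value at least $1-\varepsilon$ from
those with value at most $\delta$.
\end{theorem}

We need a degree bound that does not depend on $\varepsilon$. It follows by standard
transformations.

\begin{lemma}\label{lem:degree}
For every $\delta\in(0,1/2)$ there is a $d\ge2$ such that, for every
$\varepsilon\in(0,1/2)$, Theorem~\ref{thm:ugt} holds for games of maximum degree at
most $d$.
\end{lemma}
\begin{proof}
Start from games of value at least $1-\varepsilon'$ or at most $1/3$. Replace each
vertex with an expander of equality constraints. By \cite[Lemma~4.1]{Dinur}, the
degree becomes an absolute constant, and the least fraction of violated edges does
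not increase and decreases by at most an absolute constant factor. Now subdivide
each edge into an equality constraint followed by its permutation. This makes the
graph bipartite and halves that fraction. We obtain unique games of degree at most
$d_1$ and value at least $1-\varepsilon'$ or at most $1-c$, for absolute constants
$d_1\ge2$ and $c>0$.

The $n$-fold parallel repetition is a unique game of degree at most $d=d_1^n$. In
the first case, its value is at least $1-n\varepsilon'$. In the second case, it is at
most $(1-c^2/16)^n$, regardless of the number of colours \cite{DS}. Choose $n$ so
that this is at most $\delta$, and then let $\varepsilon'=\varepsilon/n$.
\end{proof}

\subsection{The Reduction}

\begin{proposition}\label{prop:hardness}
If $\Gamma$ is not exact, there are rational constants $h$ and $\Delta>0$ for which
the following problem is NP-hard. The input is a $\Gamma$-theory $\T$, an explicitly
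listed probability function that satisfies $\T$ strictly, and a rational affine
function $\Phi$ of the labelling with values in $[-1,1]$. The task is to distinguish
the case that some model of $\T$ has $\Phi\ge h+2\Delta/3$ from the case that all
models have $\Phi\le h+\Delta/3$.
\end{proposition}
\begin{proof}
\emph{Constants.} Take $r,h,\Delta,\kappa$ and the list of local models
$\nu^t=(y^t,(\mu^t_e))$ from Lemma~\ref{lem:gap}. Let $M\ge1$ bound the third
absolute moments of the standardizations of bits with means $y^t_v$. Choose
$\theta\in(0,1/2]$ with $(3k+4)\theta/s\le\Delta/3$, and put
\[
\tau=\frac{\sqrt\theta}{80M},\qquad \delta=\frac{\theta\tau^3}{8|V|},\qquad
T=\lceil1+1/\kappa\rceil .
\]
Let $d$ be given by Lemma~\ref{lem:degree} for $\delta$. Choose
$\varepsilon\in(0,1/2)$ with $\varepsilon d^{2T+1}\le\Delta/3$, and let $q$ be the
corresponding number of colours. Finally, repeat the whole list until its length $N$
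satisfies $q|F_e|/(N\kappa^2)\le\theta$ for all $e$. This changes neither its average
nor $M$.

\emph{Construction.} Let a unique game with $q$ colours and degree at most $d$ be
given. A random $u\in U$ or $w\in W$ always means an endpoint of a uniformly random
edge. The arguments of $\T$ are the triples $(w,v,x)$ with $w\in W$, $v\in V$ and
$x\in\{0,1\}^{[q]\times[N]}$. Let $D_v$ be the distribution of a string $x$ whose bits
$x(i,t)$ are independent with means $y^t_v$. For an edge $b$, define
$x^b(j,t)=x(\sigma_b(j),t)$. The map $x\mapsto x^b$ preserves $D_v$.

For $u\in U$ and $e\in\T_0$, consider the following \emph{experiment}.
\begin{enumerate}
\item Independently for each $(i,t)\in[q]\times[N]$, draw $(x_v(i,t))_{v\in S_e}$
from $\mu^t_e$. This gives a string $x_v\sim D_v$ for each $v\in S_e$.
\item Independently for each $v\in S_e$, draw a uniform edge $b_v=(u,w_v)$ at $u$.
\item Output the arguments $A_v=(w_v,v,x_v^{b_v})$ for $v\in S_e$.
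\end{enumerate}
Call an outcome \emph{balanced} if
\begin{equation}\label{eq:balanced}
\frac1N\sum_{t=1}^N f\big((x_v(i,t))_{v\in S_e}\big)\le-\kappa
\qquad\text{for all }i\in[q]\text{ and }f\in F_e .
\end{equation}
Each of these averages has mean at most $-2\kappa$ and variance at most $1/N$. By
Chebyshev's inequality and a union bound, an outcome is unbalanced with probability
at most $\theta$.

For every $u$, every $e$ and every balanced outcome, $\T$ contains the instance
obtained from $e$ by replacing each $v$ with $A_v$. These arguments are distinct
because their second components are. For a probability function $P$, let
\[
y^P_v=\E_{w}\,\E_{x\sim D_v}\,P\big((w,v,x)\big)\qquad\text{and}\qquad
\Phi=\ell(y^P).
\]
Since $V$, $q$ and $N$ are constant, $\T$ and $\Phi$ can be computed in polynomial
time. To satisfy $\T$ strictly, draw a world $z\sim P_0$ and accept $(w,v,x)$ if and
only if $z(v)=1$. This probability function uses at most $2^{|V|}$ worlds.

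\emph{Games of value at least $1-\varepsilon$.} Fix an optimal colouring. Every
instance in $\T$ must be satisfied, including those near violated edges. We therefore
use $P_0$ near those edges and move gradually to the colouring further away.

Call $u\in U$ \emph{bad} if it lies on a violated edge. Let $\rho(w)\in
\{1,3,5,\dots\}\cup\{\infty\}$ be the distance from $w\in W$ to the nearest bad
vertex, and put
\[
a(w)=\min\Big\{1,\frac{\rho(w)-1}{2T}\Big\}.
\]
Then $a(w)=0$ for neighbours of bad vertices, and $|a(w)-a(w')|\le1/T$ whenever $w$
and $w'$ have a common neighbour. Draw independently a uniform $\xi\in[0,1)$, a
uniform $t\in[N]$ and $z\sim P_0$. Let $P$ be the distribution of the world
\[
\varphi(w,v,x)=
\begin{cases}
x(\col(w),t)&\text{if }\xi<a(w),\\
z(v)&\text{otherwise.}
\end{cases}
\]

Consider an instance in $\T$, arising from $u$ and $e$, and a function $f\in F_e$.
Let $a_-$ and $a_+$ be the least and greatest of the numbers $a(w_v)$. If $\xi<a_-$,
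then $u$ is not bad, so $\varphi(A_v)=x_v(\col(u),t)$ for all $v\in S_e$. By
\eqref{eq:balanced}, the conditional expectation of $f$ is then at most $-\kappa$. If
$\xi\ge a_+$, it is at most $-s\le-\kappa$. The remaining values of $\xi$ have
probability at most $1/T$. Hence
\[
\E_Pf\le-\kappa+(1+\kappa)/T\le0,
\]
and $P$ is a model of $\T$.

There are at most $\varepsilon|E|$ bad vertices. If $a(w)<1$, then $w$ is within
distance $2T-1$ of one of them, and each bad vertex accounts for at most $d^{2T}$
such $w$. So a random $w$ has $a(w)<1$ with probability at most
$\varepsilon d^{2T+1}\le\Delta/3$. If $a(w)=1$, then
$\E_{x\sim D_v}P((w,v,x))=\bar y_v$. Thus $|y^P_v-\bar y_v|\le\Delta/3$ for all $v$,
and $\Phi\ge h+2\Delta/3$.

\emph{Games of value at most $\delta$.} Let $\chi^v_{j,t}$ be the standardization of
the bit $x(j,t)$ under $D_v$. For a world $\varphi$, define
\[
\hat\varphi_{w,v}(j,t)=\E_{x\sim D_v}\big[\varphi(w,v,x)\,\chi^v_{j,t}(x)\big].
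\]
Bessel's inequality gives $\sum_{j,t}\hat\varphi_{w,v}(j,t)^2\le1$. Call the pair
$(\varphi,u)$ \emph{marked} if there are $v,i,t$ with
\begin{equation}\label{eq:marked}
\big|\E_{b=(u,w)}\,\hat\varphi_{w,v}(\sigma_b^{-1}(i),t)\big|\ge\tau,
\end{equation}
where $b$ is a uniform edge at $u$.

We claim that for every $\varphi$, a random $u$ gives a marked pair with probability
at most $\theta$. Suppose not. Colour each $u$ in a marked pair with an $i$ from
\eqref{eq:marked}. For each $w$, list the colours $j$ such that
$|\hat\varphi_{w,v}(j,t)|\ge\tau/2$ for some $v$ and $t$. The list has at most
$4|V|/\tau^2$ entries, and we colour $w$ with a uniform one. All remaining vertices
are coloured arbitrarily. The coefficients are bounded by $1$, so \eqref{eq:marked}
implies that $\sigma_b^{-1}(i)$ is in the list of $w$ for at least a fraction
$\tau/2$ of the edges $b=(u,w)$ at $u$. The expected fraction of satisfied edges
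therefore exceeds $\theta\cdot\frac\tau2\cdot\frac{\tau^2}{4|V|}=\delta$, which is
impossible.

Now let $P$ be a model of $\T$. For each pair $(\varphi,u)$, define a local model
$\nu^{\varphi,u}$. Its distribution on $S_e$ is that of the bits $Y_v=\varphi(A_v)$ in
the experiment for $u$ and $e$. Its labels are
$y_v=\E_{b=(u,w)}\E_{x\sim D_v}\varphi(w,v,x)$, which is the mean of $Y_v$ for every
$e$ with $v\in S_e$. Let $\nu$ be the average of $\nu^{\varphi,u}$ over
$\varphi\sim P$ and a random $u$. Its labelling is $y^P$. Every balanced outcome
gives an instance satisfied by $P$, and unbalanced outcomes have probability at most
$\theta$. Hence $\viol(\nu)\le\theta$.

We next change each $\nu^{\varphi,u}$ into an $r'$-bounded local model. If the pair is
marked, we replace it with the local model of an arbitrary world. If it is unmarked,
we replace $Y_v$ in all scopes with the constant $0$ if $y_v<\theta$, and with the
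constant $1$ if $y_v>1-\theta$. The result is a rational local model. To see that it
is $r'$-bounded, fix $e$ and $v\in S_e$. If $Y_v$ was replaced, the required
inequality is trivial. Otherwise $\Var Y_v\ge\theta(1-\theta)\ge\theta/2$, and we
apply Lemma~\ref{lem:decay} with
\[
X_{(i,t)}=x_v(i,t),\qquad Z_{(i,t)}=(x_{v'}(i,t))_{v'\in S_e\setminus\{v\}},\qquad
Y=Y_v,
\]
and with $Y'$ the other bits of the scope after the replacement. The pairs are
independent, and they satisfy the variance bound because each $\nu^t$ is $r$-bounded.
The additional randomness is $b_v$ for $Y$ and the other edges for $Y'$. Finally,
$|\E[Y\chi^v_{i,t}(x_v)]|$ is the left-hand side of \eqref{eq:marked}, which is below
$\tau$. So the lemma gives the required inequality.

The average of the changed local models has score at most $h$ by
Lemma~\ref{lem:gap}. Marked pairs have probability at most $\theta$, and in an
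unmarked pair each bit is changed with probability at most $\theta$. So this average
is within $(k+1)\theta$ of $\nu$ in the sense of item 3 of Lemma~\ref{lem:score}. We
conclude that
\[
\Phi=\score(\nu)+\frac{\viol(\nu)}{s}\le h+\frac{3(k+1)\theta}{s}+\frac\theta s
\le h+\frac\Delta3 . \qedhere
\]
\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{thm:dichotomy}
Let $\Gamma$ be a finite set of linear postulates, and restrict PArgSAT$(\Gamma)$
and PArgENT$(\Gamma)$ to regular theories.
\begin{enumerate}
\item If $\Gamma$ is exact, both problems can be solved in polynomial time by linear
programs over labellings.
\item Otherwise, PArgSAT$(\Gamma)$ is NP-hard, and for some constant $c>0$ it is
NP-hard to approximate the upper bound in PArgENT$(\Gamma)$ with additive error $c$.
This holds even if $\C$ is a single inequality or equation and a probability function
that satisfies $\T$ strictly is supplied.
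\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from Proposition~\ref{prop:algorithm}. For item 2, take $\T$ and
$\Phi$ from Proposition~\ref{prop:hardness}. For satisfiability, let $\C$ consist of
the atomic constraint $\Phi\ge h+\Delta/2$. For entailment, add a new argument $R$
and let $\C$ consist of $\pi(R)=(1+\Phi)/2$. The right-hand side lies in $[0,1]$, so
every model of $\T$ extends to a model of $\T\cup\C$. The upper bounds for $R$ in the
two cases are separated by a gap of $\Delta/6$, so we can take $c=\Delta/13$.
\end{proof}

In two situations, the restriction to regular theories disappears. Write $\Gamma^<$
and $\T^<$ for the result of making all inequalities in $\Gamma$ and $\T$ strict. The
atomic constraints in $\C$ are left as they are.

\begin{corollary}\label{cor:dichotomy}
Let $\Gamma$ be a finite set of linear postulates.
\begin{enumerate}
\item PArgENT$(\Gamma^<)$ can be solved in polynomial time if $\Gamma$ is exact.
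Otherwise, it is NP-hard to approximate within some additive constant.
\item Suppose every $\Gamma$-theory is regular. Then PArgSAT$(\Gamma)$ is in P if
$\Gamma$ is exact and is NP-complete otherwise.
\end{enumerate}
\end{corollary}
\begin{proof}
1. By definition of the entailment problem, $\T^<\cup\C$ has a model $P_1$. So $\T$
is regular. Every model $P$ of $\T\cup\C$ is the limit of the models
$(1-\lambda)P+\lambda P_1$ of $\T^<\cup\C$ as $\lambda\downarrow0$. Hence both sets
entail the same bounds, and the algorithm applies. In the hard instances above, a
model of $\T^<$ extends to a model of $\T^<\cup\C$, so they are valid inputs here too.

2. This follows from Theorem~\ref{thm:dichotomy} and membership in NP.
\end{proof}

The hypothesis of item 2 holds, for example, if there is a $p$ such that accepting
the placeholders independently with probability $p$ satisfies all postulates
strictly. By Example~\ref{ex:catt}, adding the single postulate CATT$_\beta$ to
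Potyka's fragment makes satisfiability NP-complete for every rational
$\beta\in(0,1)$. Adding CSUP$_\beta$ instead keeps it polynomial.

\section{Complex Postulates}\label{sec:complex}

Proposition~\ref{prop:dom} shows that exactness can hold for geometric reasons that
are not apparent from the form of a postulate. The picture becomes simpler if
deductive support is available, and we can then also allow disjunctions of
constraints as in \cite{HPT}. A \emph{complex postulate} is built from linear
constraints over placeholders with $\wedge$ and $\vee$. Instances, theories,
projections and chain-closedness are defined as before. The set of models and the
projection are now finite unions of rational polytopes.

\begin{theorem}\label{thm:ded}
Let $\Gamma$ be a finite set of complex postulates that contains DED. If every member
of $\Gamma$ is chain-closed and has a convex projection, then PArgSAT$(\Gamma)$ and
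PArgENT$(\Gamma)$ can be solved in polynomial time on all inputs. Otherwise,
PArgSAT$(\Gamma)$ is NP-complete and PArgENT$(\Gamma)$ is NP-hard. It is decidable
which case holds.
\end{theorem}
\begin{proof}
A convex projection is a rational polytope. So in the first case, the proofs of
Lemma~\ref{lem:chain} and Proposition~\ref{prop:algorithm} apply unchanged.

A closed set is convex if and only if it is closed under midpoints, and the chain
function depends piecewise linearly on the labelling. Both conditions are therefore
sentences of linear real arithmetic with rational coefficients. By quantifier
elimination they are decidable, and they have rational counterexamples when they
fail.

For hardness, we reduce from Subset Sum: given positive integers $a_0,\dots,a_n$, is
there an $x\in\{0,1\}^n$ with $\sum_{i\ge1}a_ix_i=a_0$?

\emph{Case 1: some $\gamma$ has a non-convex projection.} There are rational points
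$y\ne y'$ in the projection such that the open segment between them lies outside it.
For an argument $B$, take an instance $\gamma(A_1,\dots,A_k)$ on new arguments and
require $\pi(A_i)=y_i+(y'_i-y_i)\pi(B)$ for all $i$. This can be satisfied exactly
when $\pi(B)\in\{0,1\}$. Do this for arguments $B_0,\dots,B_n$ and add
$\sum_{i\ge1}a_i\pi(B_i)=a_0\pi(B_0)$. The result has a model in which all $B_i$ have
probability $0$. It has a model with $P(B_0)=1$ if and only if the Subset Sum
instance is solvable. So both problems are NP-hard.

\emph{Case 2: some $\gamma$ is not chain-closed.} Let $(p_1,\dots,p_k)$ be a rational
labelling in the projection whose chain function is not a model. Renumber the
placeholders so that $p_1\le\dots\le p_k$. For $0\le j<k$, let $G_j$ consist of
$\gamma(X_1,\dots,X_k)$ and
\[
\pi(X_i)=p_i\ \ (i\le k),\qquad
\pi(Z_i)=p_{i+1},\ \ \mathrm{DED}(X_i,Z_i)\ \ (i<k),\qquad
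\mathrm{DED}(Z_i,X_{i+1})\ \ (i\le j).
\]
The set $G_0$ is satisfiable, since each event $X_i$ can be enlarged at random to an
event $Z_i$ of probability $p_{i+1}$. In a model of $G_{k-1}$, each $X_i$ implies
$X_{i+1}$, which forces the chain function on $X_1,\dots,X_k$. So $G_{k-1}$ is
unsatisfiable. Choose $j$ such that $G=G_{j-1}$ is satisfiable and $G_j$ is not. Write
$Z=Z_j$, $X=X_{j+1}$ and $p=p_{j+1}$. The minimum $\alpha$ of $P(Z\wedge\neg X)$ over
the models of $G$ is attained and rational, and $0<\alpha\le\min\{p,1-p\}$. Fix a model
$P_G$ that attains it.

On arguments of probability $p$, the function
$\dist(A,B)=P(A\wedge\neg B)=\frac12P(A\not\leftrightarrow B)$ is a pseudometric. To
\emph{measure} a pair $A,B$, add a new argument $J$ with $\mathrm{DED}(A,J)$ and
$\mathrm{DED}(B,J)$, and let $m(A,B)$ be the atomic term $\pi(J)-p$. In every model,
$m(A,B)\ge\dist(A,B)$. Equality holds if $J$ is accepted exactly when $A\vee B$ is.

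Consider the polynomial $Q=x_0-2(\sum_{i\ge1}a_ix_i-a_0x_0)^2$ on $\{0,1\}^{n+1}$. Its
maximum is $1$ if the Subset Sum instance is solvable and $0$ otherwise. We rewrite it
as a cut function in the standard way \cite{DL}. For a subset $S$ of
$K=\{\star,0,\dots,n\}$, let $\delta_{ij}(S)$ indicate that $S$ separates $i$ and $j$,
and put $x_i=\delta_{\star i}(S)$. Since $x_i^2=x_i$ and
$2x_ix_j=\delta_{\star i}+\delta_{\star j}-\delta_{ij}$, we obtain integers
$\omega_{ij}$, one per unordered pair in $K$, with
$Q(S)=\sum\omega_{ij}\delta_{ij}(S)$.

Introduce arguments $A_i$ with $\pi(A_i)=p$ for $i\in K$. If $\omega_{ij}<0$, measure
$A_i,A_j$ and let $t_{ij}=m(A_i,A_j)$. If $\omega_{ij}>0$, add a copy of $G$ in which
$Z$ is $A_i$ and all other arguments are new, measure $X,A_j$, and let
$t_{ij}=\alpha-m(X,A_j)$. In the latter case, every model satisfies
\[
t_{ij}\le\dist(A_i,X)-\dist(X,A_j)\le\dist(A_i,A_j).
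\]
So the atomic term $t=\sum\omega_{ij}t_{ij}$ satisfies
\[
t\le\sum\omega_{ij}\dist(A_i,A_j)=\tfrac12\,\E\,Q(\{i: A_i\text{ is accepted}\}).
\]
If the Subset Sum instance is unsolvable, then $t\le0$ in all models.

Conversely, let $S\subseteq K$. Choose the set of indices of accepted $A_i$ to be $S$,
$K\setminus S$, $K$ or $\emptyset$ with probabilities $\alpha$, $\alpha$, $p-\alpha$
and $1-p-\alpha$. Then $P(A_i)=p$ and $\dist(A_i,A_j)=\alpha\delta_{ij}(S)$. Extend this
distribution to each copy of $G$ as follows. If $S$ separates $i$ and $j$, then
$(A_i,A_j)$ has the same distribution as $(Z,X)$ under $P_G$, and we sample the copy
from $P_G$ conditioned on $(Z,X)=(A_i,A_j)$. Otherwise $A_i$ and $A_j$ coincide, and we
sample it from $P_G$ conditioned on $Z=A_i$. Thus
$\dist(X,A_j)=\alpha-\alpha\delta_{ij}(S)$. With all measurements tight, we get a model
with $t=\alpha Q(S)$.

So the constraints are always satisfiable, and they have a model with $t\ge\alpha$
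exactly if the Subset Sum instance is solvable. For satisfiability, add the constraint
$t\ge\alpha$. For entailment, query a new argument $R$ with $\pi(R)=1/2+t/(2t_0)$, where
$t_0>0$ bounds $|t|$ on all labellings.
\end{proof}

In particular, tractable sets of postulates cannot be combined freely. Each of
$\{\mathrm{DED}\}$ and $\{\mathrm{DOM}\}$ is polynomial on all inputs, but
PArgSAT$(\{\mathrm{DED},\mathrm{DOM}\})$ is NP-complete. Unless
$\mathrm{P}=\mathrm{NP}$, there is no largest tractable extension of the atomic fragment.

\section{Related Work}

Labellings were used for polynomial-time updates under atomic constraints in
\cite{PPH}. Epistemic graphs \cite{HPT} provide the general constraint language from
which our postulates are drawn. Probabilistic satisfiability is NP-complete already
for clauses of length two \cite{GKP}. Kaski, Mannila and Mohapatra \cite{KMM} recently
showed that optimal bounds on the probability of a union are NP-hard to compute even
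from consistent pairwise data. These results concern particular families of formulas,
with probabilities supplied in the input. Our lower bound applies to every inexact set
of postulates, and the reduction has no control over the numbers in them.

The closest algorithmic result we know is due to Natarajan, Padmanabhan and
Ramachandra \cite{NPR}, who compute sharp bounds in polynomial time under upper bounds
on expectations of submodular functions. They allow more general variables and
objectives than we do, and we do not claim the submodular case as new.
Proposition~\ref{prop:dom} shows that submodularity is not the boundary of tractability
for fixed postulates, and Theorem~\ref{thm:dichotomy} identifies that boundary on
regular theories.

The form of our dichotomy resembles the theorem of Thapper and \v{Z}ivn\'y \cite{TZ}
that a finite-valued constraint satisfaction problem is solved by its basic linear
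program or is NP-hard; see \cite{CCJK} for the Boolean case. There, one minimizes a sum
of costs, so a reduction can weight constraints and trade them against each other. Here,
each instance must meet its own fixed threshold. The classifications differ: the
function underlying DOM gives an NP-hard valued problem together with unary costs,
although DOM is tractable.

Section~\ref{sec:hardness} follows the usual long-code pattern of reductions from
unique games \cite{KKMO}. Turning a gap of a relaxation into such a reduction is the
approach of Raghavendra \cite{Raghavendra} and, for linear programs, of Kumar et
al.\ \cite{KMTV}, among others. Driving correlations towards zero until only product
distributions remain is an idea of Brown-Cohen and Raghavendra \cite{BCR}, who use it
to design algorithms. We use it to select the distributions in Lemma~\ref{lem:gap}. The
restriction to balanced outcomes and the gradual transition to $P_0$ then make every
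single instance hold, rather than most of them.

Case 1 of Theorem~\ref{thm:ded} is essentially the hardness argument for non-convex
relations of Bodirsky, Jonsson and von Oertzen \cite{BJO}. If general linear atomic
constraints are given up, some disjunctions become tractable. The algorithm of Bodirsky
and Mamino \cite{BM} handles disjunctions of two bounds, such as the rationality
postulate discussed in \cite{Potyka}, together with inequalities in two variables.

\section{Discussion and Future Work}

On regular theories, a finite set of linear postulates can either be compiled into
atomic constraints or makes reasoning NP-hard. To establish hardness for a proposed
semantics, it therefore suffices to exhibit one regular theory and one labelling that
satisfies its projections but belongs to no model. Item 2 of
Theorem~\ref{thm:dichotomy} and its consequences rest on Theorem~\ref{thm:ugt}. The
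results of Sections~\ref{sec:algorithms} and~\ref{sec:complex} do not.

Two questions remain open. First, regularity cannot simply be deleted from
Theorem~\ref{thm:dichotomy}. The postulate $\pi(A\wedge B)\le0$ has no non-empty regular
theory and is thus exact, but together with a constraint $\sum_A\pi(A)\ge n$ it
expresses the independent set problem. We have not classified non-regular inputs for
general $\Gamma$ without DED. Second, failure of exactness has a finite witness that can
be checked by linear programming, but we do not know whether exactness is decidable.

\end{document}
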